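\documentclass[12pt,oneside]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FR}{\mathrm{FR}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{The Fourier Ratio and the complexity of digital signals}
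\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a signal on $\Z_N$ with values in a fixed finite alphabet and with Fourier ratio
\[
\FR(f)=\frac{\|\wh f\|_1}{\|\wh f\|_2}\le r .
\]
We prove that $O(\varepsilon^{-2}r^2\log^3(r/\varepsilon))$ bits describe $f$ outside an $\varepsilon$ fraction of its entries. For each such $f$, $O(\varepsilon^{-3}r^2\log^3(r/\varepsilon))$ uniformly random samples recover it to the same accuracy with high probability. Neither bound depends on the length $N$. For binary signals and fixed small $\varepsilon$, both bounds are sharp up to the logarithmic factor, in the worst case over $N$.

The proof rests on two structure theorems. First, outside an $\varepsilon$ fraction of its entries, $f$ agrees with a signal of period at most $\exp(C\varepsilon^{-1}r\log^2(r/\varepsilon))$. Second, the frequencies at which its normalized Fourier coefficients exceed $\eta$ are tied to $O(\eta^{-1}\log r)$ generators by integer relations with $O(\log r)$ terms.

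The first theorem also bounds the statistical query dimension of the binary class under the uniform distribution by $\exp(Cr\log^2 r)$. It further shows that a subset of $\Z_p$, $p$ prime, with density bounded away from $0$ and $1$ has Wiener norm at least $c\log p/(\log\log p)^2$. This is the bound conjectured in the Littlewood--Gowers problem, up to the iterated logarithms.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Suppose that we wish to store a signal $f$ on $\Z_N$, or to reconstruct it from a few of its values. Aldaleh et al.\ \cite{FR} proposed to measure the difficulty of both tasks by the Fourier ratio
\begin{equation}
\FR(f)=\frac{\|\wh f\|_1}{\|\wh f\|_2}.
\end{equation}
They showed that if $\FR(f)\le r$, then, at fixed accuracy, $f$ can be described by $O(r^2\log N)$ bits and imputed from $O(r^2\log^2 r\log N)$ random samples. They also introduced the class of $\pm1$ valued signals with $\FR(f)\le r$, and bounded its statistical query dimension by $N^{O(r^4)}$.

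All three bounds grow with the length of the signal, and so they leave open whether the Fourier ratio controls complexity by itself. For general signals it does not: a single cosine has Fourier ratio at most $\sqrt2$, and it takes about $\log N$ bits to name its frequency. We show that for \emph{digital} signals, those with values in a fixed finite alphabet, it does. Up to powers of $\log r$, a digital signal with Fourier ratio $r$ can be described by $r^2$ bits and imputed from $r^2$ uniformly random samples, at any fixed accuracy and for every $N$.

\subsection{Structure of this paper}

\begin{itemize}
\item Subsection \ref{sub:notation} fixes the notation, and Subsection \ref{sub:background} reviews earlier work.
\item Subsection \ref{sub:complexity} contains the main theorem and its consequence for algorithmic rate--distortion. Subsection \ref{sub:imputation} applies it to missing values.
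\item In Subsection \ref{sub:periodic}, we show that digital signals with small Fourier ratio are nearly periodic, and we apply this to the Littlewood--Gowers problem.
\item In Subsection \ref{sub:short}, we give a form of Chang's lemma for digital signals, with few generators and short relations.
\item Subsection \ref{sub:sq} treats the statistical query dimension, and Subsection \ref{sub:examples} gives examples that limit possible improvements.
\item The proofs are in Section \ref{sec:proofs}.
\end{itemize}

\subsection{Normalization and notation}\label{sub:notation}

Let $G$ be a finite abelian group with uniform probability measure $\mu$. We write the dual group $\wh G$ additively and denote its characters by $\chi_\xi$. The Fourier ratio does not depend on the normalization of the transform, and we use
\[
\wh f(\xi)=\frac1{|G|}\sum_{x\in G}f(x)\overline{\chi_\xi(x)},\qquad f=\sum_{\xi\in\wh G}\wh f(\xi)\chi_\xi .
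\]
Then $\|\wh f\|_1=\FR(f)\|f\|_{L^2(\mu)}$ is the Wiener norm of $f$, which is submultiplicative. We put $\FR(0)=0$.

An \emph{alphabet} is a finite set $\cA\subset[-1,1]$ with at least two elements, and $\Delta$ is the smallest distance between two of its letters. We call $\{-1,1\}$ the binary alphabet. Define
\[
\cB(G,r)=\{f:G\to\cA\ :\ \FR(f)\le r\}.
\]
Every member of this class satisfies $\|\wh f\|_1\le r$, and this is the only way in which the proofs use the hypothesis on $\FR(f)$. We write $\dist(f,g)=\mu\{x:f(x)\ne g(x)\}$. The covering number $\cN(G,r,\varepsilon)$ is the size of the smallest family of $\cA$-valued signals that comes within distance $\varepsilon$ of every member of $\cB(G,r)$.

Throughout,
\[
r\ge2,\qquad 0<\varepsilon\le\tfrac12,\qquad L=\log(r/\varepsilon).
\]
The positive constants $c,C$ may change from line to line. Unless we say otherwise, they depend only on $\cA$.

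\subsection{Some background results}\label{sub:background}

The recovery and complexity bounds of \cite{FR} were extended by Burstein, Iosevich and Nathan \cite{BIN}, and the underlying restricted isometry estimate was improved by Burstein, Iosevich and Krause \cite{BIK}. Iosevich, Hovhannisyan, Keyshams and Vagharshakyan \cite{IHKV} studied the metric entropy of Fourier ratio classes. These works allow complex values, and their bounds depend on $N$.

The rigidity of integer-valued functions with small Wiener norm is the subject of Cohen's idempotent theorem, made quantitative by Green and Sanders \cite{GS}. Sanders \cite{S20} proved that such a function of norm at most $r$ is a signed sum of at most $\exp(r^{4+o(1)})$ indicators of cosets. It follows that the $O(r^2)$ significant frequencies of a binary signal have order at most $\exp(r^{4+o(1)})$. This gives a description of length $r^{6+o(1)}$ at fixed accuracy. To reach the correct exponent $2$, we need a nearly optimal bound for these orders, and we need to show that only about $r$ of the frequencies have to be written out in full.

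\subsection{Description length and Kolmogorov complexity}\label{sub:complexity}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $N$,
\[
\log\cN(\Z_N,r,\varepsilon)\le C\varepsilon^{-2}r^2L^3 .
\]
\end{theorem}

The proof gives an explicit encoding. As in \cite{FR}, let the algorithmic rate--distortion $r_f(\delta)$ be the length of the shortest program, for a fixed universal machine, that on input $x\in\{0,\dots,N-1\}$ returns $g(x)$, where $\|f-g\|_2\le\delta\|f\|_2$. The program is not required to print $N$.

\begin{corollary}\label{cor:rate}
If $f:\Z_N\to\{-1,1\}$, $\FR(f)\le r$ and $0<\delta\le1$, then
\[
r_f(\delta)\le C\delta^{-4}r^2\log^3(2r/\delta),
\]
where $C$ depends only on the machine.
\end{corollary}

\subsection{Applications to the imputation of missing values}\label{sub:imputation}

Changing a small fraction of the entries of a signal can make its Fourier ratio very large. The next result allows such changes.

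\begin{theorem}\label{thm:impute}
There is a reconstruction rule, depending only on $N,r,\varepsilon$ and $\cA$, with the following property. Fix $f:\Z_N\to\cA$ within distance $\varepsilon/8$ of a member of $\cB(\Z_N,r)$, and let $0<\gamma<1$. Let $x_1,\dots,x_m$ be independent and uniform in $\Z_N$, where
\[
m\ge C\varepsilon^{-3}r^2L^3+C\varepsilon^{-1}\log(1/\gamma).
\]
Given the pairs $(x_i,f(x_i))$, the rule returns a signal $g$ such that $\dist(f,g)\le\varepsilon$ with probability at least $1-\gamma$.
\end{theorem}

\begin{remark}
The recovery theorem of \cite{FR} uses a convex program and holds for all signals at once. Our rule is an exhaustive search, and the signal is fixed before the sample is drawn. We do not claim that the powers of $\varepsilon$ and $L$ are optimal.
\end{remark}

\subsection{Approximate periodicity and the Littlewood--Gowers problem}\label{sub:periodic}

The length of the signal is eliminated by the following result.

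\begin{theorem}\label{thm:periodic}
Let $G$ be a finite abelian group and let $f:G\to\cA$ satisfy $\|\wh f\|_1\le r$. There is a subgroup $H\le G$ with
\[
[G:H]\le\exp\left(C\varepsilon^{-1}rL^2\right)
\]
such that on each coset of $H$, the function $f$ takes a single value on at least a $1-\varepsilon$ fraction of the points.
\end{theorem}

A group of prime order has only two subgroups, and so the theorem becomes a lower bound for the Wiener norm.

\begin{corollary}\label{cor:LG}
Let $0<\alpha<\frac12$, let $p$ be a prime that is large in terms of $\alpha$, and let $A\subset\Z_p$ satisfy $\alpha\le\mu(A)\le1-\alpha$. Then
\[
\|\wh{1_A}\|_1\ge c_\alpha\frac{\log p}{(\log\log p)^2}.
\]
\end{corollary}

An interval has Wiener norm $O(\log p)$, and the Littlewood--Gowers problem asks whether this is the smallest possible order for a set of density about $\frac12$. Green and Konyagin \cite{GK} obtained the lower bound $(\log p)^{1/3-o(1)}$. The best earlier bound known to us is $(\log p)^{1/2-o(1)}$, due to Sanders \cite{S07}.

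\begin{remark}
Our strategy for Theorem \ref{thm:periodic} is that of \cite{GK,S07}: refine a Bohr-type neighborhood until $f$ is nearly constant on all of its translates, and then use connectedness. The Riesz product estimate in Lemma \ref{lem:riesz} is a local form of an argument of M\'ela \cite{M}, and a similar device appears in \cite{S07}. The earlier iterations shrink the neighborhood in every direction at every step. We use Gaussian neighborhoods, and Landau's inequality lets us contract one direction at a time, with a definite gain in Fourier mass for each contraction. This is the source of the nearly linear dependence on $r$.
\end{remark}

\subsection{Chang's lemma and short relations}\label{sub:short}

Chang's lemma \cite{C} generates the frequencies with $|\wh f|\ge\eta$ from about $\eta^{-2}$ of them, and Shkredov \cite{Sh} showed that short sums suffice. For bounded functions of small Wiener norm, M\'ela's argument reduces the number of generators to $O(\eta^{-1}\log r)$, but gives no control on the length of the sums. See also Sanyal \cite{Sa} for Fourier-sparse Boolean functions. We need both features at once.

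\begin{theorem}\label{thm:short}
Let $G$ be a finite abelian group and let $f:G\to\cA$ satisfy $\|\wh f\|_1\le r$. Let $\eta>0$ and $S\subset\{\xi:|\wh f(\xi)|\ge\eta\}$. There is $\Lambda\subset S$ with $|\Lambda|\le C\eta^{-1}\log r$ such that every $\xi\in S$ satisfies an integer relation
\begin{equation}\label{eq:relation}
n_0\xi=\sum_{\lambda\in\Lambda}n_\lambda\lambda,\qquad 1\le n_0\le r^C,\quad |n_\lambda|\le r^C,
\end{equation}
in which at most $C\log r$ of the $n_\lambda$ are nonzero. If $G=\F_2^n$, we may take $n_0=1$.
\end{theorem}

On the Boolean cube, listing the large Fourier coefficients takes about $r^2n$ bits. Theorem \ref{thm:short} gives the correct order, up to powers of $\log r$, at fixed accuracy.

\begin{corollary}\label{cor:cube}
For the binary alphabet, $2\le r\le2^{n/2}$ and $\varepsilon\le\frac18$,
\[
c\,(r^2+rn)\le\log\cN(\F_2^n,r,\varepsilon)\le C\varepsilon^{-1}(r^2L^2+rnL).
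\]
\end{corollary}

\subsection{Statistical query dimension}\label{sub:sq}

The statistical query dimension of a binary class with respect to $\mu$ is the largest $d$ for which the class has members $f_1,\dots,f_d$ with $|\E_\mu f_if_j|\le1/d$ for all $i\ne j$.

\begin{theorem}\label{thm:sq}
For the binary alphabet and every $N$, the statistical query dimension of $\cB(\Z_N,r)$ with respect to the uniform distribution is at most $\exp(Cr\log^2r)$. For each $r\ge C$, it is at least $\exp(cr)$ for infinitely many $N$.
\end{theorem}

\subsection{Three key examples}\label{sub:examples}

In these examples the alphabet is binary.

\subsubsection{Periodic sign patterns}
Let $q=\lfloor r^2\rfloor$ divide $N$. By Cauchy--Schwarz, all $2^q$ signals of period $q$ lie in $\cB(\Z_N,r)$. Those in a given ball of radius $\frac18$ are within $\frac14$ of one another, so there are at most $\sum_{j\le q/4}\binom qj\le2^{0.82q}$ of them. Hence $\log\cN(\Z_N,r,\frac18)\ge cr^2$.

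If the pattern is chosen at random and at most $q/4$ entries are read, every rule has expected error at least $\frac38$. No such rule can have error at most $\frac18$ with probability $\frac34$ for every pattern. The factor $r^2$ in Theorems \ref{thm:main} and \ref{thm:impute} is therefore necessary.

\subsubsection{The square wave}\label{ex:square}
Let $q$ be an odd prime. Let $f$ equal $1$ on $\{0,\dots,\frac{q-1}2\}$ and $-1$ on the rest of $\Z_q$. Summing a geometric series gives $|\wh f(\xi)|\le C/|\xi|$ for $0<|\xi|<q/2$, and so $\FR(f)\le C\log q$. For $\varepsilon<\frac13$, only $H=\{0\}$ satisfies the conclusion of Theorem \ref{thm:periodic}. Thus the index must sometimes be as large as $e^{cr}$.

\subsubsection{Small subgroups}
For every coset $W$, the signal $2\cdot1_W-1$ has Fourier ratio at most $3$. Taking $W$ to be a point shows that an exact description may need $\log_2N$ bits. If $p_1,\dots,p_k$ are the prime divisors of $N$, then subgroups shatter the set $\{N/p_1,\dots,N/p_k\}$. So the Vapnik--Chervonenkis dimension of $\cB(\Z_N,3)$ is unbounded in $N$, and Theorem \ref{thm:impute} does not extend to arbitrary sampling distributions.

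\section{Proofs of the main results}\label{sec:proofs}

We use two classical inequalities. Bernstein's inequality says that a real polynomial $\psi$ of degree at most $n$ satisfies
\begin{equation}\label{eq:bernstein}
|\psi'(0)|\le2n\max_{[-1/2,1/2]}|\psi|.
\end{equation}
Landau's inequality says that a real function $\phi\in C^2(\R)$ satisfies
\begin{equation}\label{eq:landau}
\|\phi'\|_\infty^2\le4\|\phi\|_\infty\|\phi''\|_\infty .
\end{equation}

\subsection{Proof of Theorem \ref{thm:periodic}}

Write $w(\xi)=|\wh f(\xi)|$ and $w(I)=\sum_{\xi\in I}w(\xi)$, so that $w(\wh G)\le r$. For a large absolute constant $C_0$, set
\begin{gather*}
\eta=\frac{\Delta^2\varepsilon}{20},\qquad B=\left\lceil C_0(r/\eta)^2\right\rceil,\qquad R=B^4,\\
\tau=B^{-4},\qquad \theta=e^{-B^2},\qquad \delta=\frac{\eta}{128\log(2R)}.
\end{gather*}
Note that $\log R\le CL$.

\subsubsection{Windows}
We describe a neighborhood in $G$ by assigning Euclidean vectors to frequencies. A frequency with a short vector varies slowly on the neighborhood.

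\begin{definition}
A \emph{window} of dimension $d\ge0$ is a subgroup $\Gamma\le\wh G\times\R^d$ whose projection $\cL$ to $\R^d$ is a lattice of full rank, generated by vectors of length at most $1$. We put
\[
\Gamma_\xi=\{v:(\xi,v)\in\Gamma\},\qquad \|\xi\|=\inf_{v\in\Gamma_\xi}|v|\in[0,\infty],
\]
\[
T=\{\xi:(\xi,0)\in\Gamma\},\qquad D=\frac{|T|}{\covol(\cL)}.
\]
When $d=0$ the covolume is $1$.
\end{definition}

The function $\|\cdot\|$ is symmetric and subadditive, and $T$ is a subgroup of $\wh G$. Hadamard's inequality, applied to $d$ independent generators, gives $\covol(\cL)\le1$. Hence
\begin{equation}\label{eq:TD}
|T|\le D.
\end{equation}

We use three operations. Each produces a new window, and none increases any $\|\xi\|$.

\begin{itemize}
\item \emph{Adjoining a frequency $\lambda$.} Replace $\Gamma$ by $\{(\xi+n\lambda,(v,n)):(\xi,v)\in\Gamma,\ n\in\Z\}$. The dimension increases by one. The group $T$ is unchanged and $\cL$ becomes $\cL\times\Z$, so $D$ is unchanged.

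\item \emph{Contracting a unit vector $u$.} Apply the map $v\mapsto v-\frac12(u\cdot v)u$ to the second coordinate. This doubles $D$.

\item \emph{Collapsing a vector $v_0\in\Gamma_0$ with $0<|v_0|\le R$.} Project the second coordinate orthogonally onto $v_0^\perp$. The dimension decreases by one. Write $v_0=nv_1$, where $n\ge1$ and $v_1$ generates $\cL\cap\R v_0$. The projected lattice has covolume $\covol(\cL)/|v_1|$. Since $(0,nv_1)\in\Gamma$, the size of $T$ grows by a factor of at most $n$. So $D$ grows by a factor of at most $n|v_1|\le R$.
\end{itemize}

Call a window \emph{admissible} if $d\le B$ and no collapse is possible. In an admissible window, distinct points of any one $\Gamma_\xi$ are more than $R$ apart. If $\|\xi\|\le R/2$, we write $v_\xi$ for the unique shortest vector in $\Gamma_\xi$.

Let $d\le B$, and let $Y\subset\R^d$ be any set whose points are more than $R$ apart. At most one of them has length at most $R/2$. By comparing volumes, at most $(j+2)^d$ of them have length at most $(j+1)R/2$. Therefore
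\begin{equation}\label{eq:tail}
\sum_{\substack{v\in Y\\|v|>R/2}}(1+|v|^2)e^{-\tau|v|^2/2}\le\sum_{j\ge1}(j+2)^B\left(1+(j+1)^2B^8\right)e^{-j^2B^4/8}\le\theta .
\end{equation}

\subsubsection{Local averages}
Fix an admissible window. For $g:G\to\mathbb C$, $t>0$, $x\in G$ and $y\in\R^d$, define
\[
g_t(x,y)=\sum_{(\xi,v)\in\Gamma}\wh g(\xi)\chi_\xi(x)\,e^{iv\cdot y-t|v|^2/2}.
\]
This is the average over $x'\in G$ of $g(x')$ times $\sum_{\Gamma}\chi_\xi(x-x')e^{iv\cdot y}e^{-t|v|^2/2}$. The last sum is nonnegative, because it is a value of the Fourier transform of a summable positive definite function on $\Gamma$. So $g\mapsto g_t(x,y)$ is a positive linear functional. For $t\ge\tau$, its value at the constant $1$ is within $\theta$ of $1$, by \eqref{eq:tail}. In particular $f_t$ is real and $|f_t|\le2$.

When $(x,y)$ is fixed, we write
\[
\langle g\rangle=g_1(x,y),\qquad V(\xi)=\langle f\overline{\chi_\xi}\rangle,\qquad \Var(x,y)=\langle f^2\rangle-\langle f\rangle^2 .
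\]
By positivity, $|V(\xi)|\le2$.

\begin{lemma}\label{lem:riesz}
Let $\Lambda$ be a set of at most $B$ frequencies such that $\|\sum_\lambda\sigma_\lambda\lambda\|>B$ for every nonzero $\sigma\in\{-1,0,1\}^\Lambda$. Then, at every $(x,y)$,
\[
\sum_{\lambda\in\Lambda}|V(\lambda)|\le18\log r .
\]
\end{lemma}

\begin{proof}
Write $\lambda_\sigma=\sum_\lambda\sigma_\lambda\lambda$, and let $|\sigma|$ be the number of nonzero entries of $\sigma$. Put $K(\xi)=\sum_{v\in\Gamma_\xi}e^{-|v|^2/2}$, so that $|\langle\chi_\xi\rangle|\le K(\xi)$. By \eqref{eq:tail}, $K(0)\le1+\theta$ and $K(\lambda_\sigma)\le e^{-B^2/2}+\theta$ for $\sigma\ne0$. Since $\sum_\sigma2^{-|\sigma|}\le2^B$, it follows that $\sum_\sigma2^{-|\sigma|}K(\lambda_\sigma)\le2$.

The function $Q=\prod_\lambda(1+\re\chi_\lambda)$ is nonnegative. Positivity therefore gives, for every $\xi$,
\begin{equation}\label{eq:K}
\sum_\sigma2^{-|\sigma|}K(\xi+\lambda_\sigma)=(\chi_\xi Q)_1(0,0)\le Q_1(0,0)\le2 .
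\end{equation}

Choose unimodular $\omega_\lambda$ with $\omega_\lambda V(\lambda)=|V(\lambda)|$, and consider the real polynomial
\[
\psi(z)=\Big\langle f\prod_{\lambda\in\Lambda}\big(1+z\re(\omega_\lambda\overline{\chi_\lambda})\big)\Big\rangle .
\]
Then $\psi'(0)=\sum_\lambda|V(\lambda)|$. For $z\in[-1,1]$ the product is nonnegative, and its local average is at most $2$ by \eqref{eq:K} with $\xi=0$. Hence $|\psi(z)|\le2$. Expanding $f$ and using \eqref{eq:K}, we also see that the absolute values of the coefficients of $\psi$ sum to at most $2r$.

Let $n=\lceil\log_2r\rceil$. On $[-\frac12,\frac12]$ the terms of degree greater than $n$ contribute at most $1$, so the remaining polynomial is bounded by $3$. By \eqref{eq:bernstein}, $\psi'(0)\le6n\le18\log r$.
\end{proof}

\subsubsection{Improving a window}
Call a frequency $\xi$ \emph{high} if $\|\xi\|>2B$.

\begin{lemma}\label{lem:step}
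Suppose that the window is admissible and that $\Var(x,y)\ge\eta$ for some $(x,y)$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] There is a unit vector $u\in\R^d$ with
\[
\sum_{\|\xi\|\le R/2}w(\xi)\frac{(u\cdot v_\xi)^2}{1+|v_\xi|^2}\ge\delta .
\]
\item[(ii)] There are a set $I$ of high frequencies and a nonempty set $\Lambda\subset I$ with
\[
|\Lambda|\le72\,\eta^{-1}w(I)\log r,
\]
such that no element of $I$ is high after the elements of $\Lambda$ are adjoined.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (i) fails.

\emph{Step 1: the smoothed function has small variance.} All derivatives below are in the variable $y$. For $\tau\le t\le2$ we have $(1+s^2)e^{-ts^2/2}\le3/t$ for all real $s$. By \eqref{eq:tail}, for every unit vector $u$,
\[
|\partial_u^2f_t|\le\sum_{(\xi,v)\in\Gamma}w(\xi)(u\cdot v)^2e^{-t|v|^2/2}\le\frac{3\delta}t+r\theta\le\frac{4\delta}t
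\]
at every point. We apply \eqref{eq:landau} on each line in $\R^d$ and use $|f_t|\le2$. This gives
\[
|\nabla f_t|^2\le32\delta/t ,
\]
with no dependence on $d$.

Let $Z$ be a standard Gaussian vector in $\R^d$. Since $f_t$ solves the heat equation, the derivative of $\E f_{1+\tau-s}(x,y+\sqrt sZ)^2$ in $s$ equals $\E|\nabla f_{1+\tau-s}(x,y+\sqrt sZ)|^2$. Integrating over $0\le s\le1$ gives
\[
\E f_\tau(x,y+Z)^2-f_{1+\tau}(x,y)^2\le32\delta\log(2/\tau)=\eta/4 .
\]
Comparing the series term by term and using \eqref{eq:tail}, we have $|f_{1+\tau}-f_1|\le r\tau$. Hence
\begin{equation}\label{eq:low}
\E f_\tau(x,y+Z)^2\le\langle f\rangle^2+\eta/4+4r\tau .
\end{equation}

\emph{Step 2: the remaining variance comes from high frequencies.} For $(\xi,v)\in\Gamma$, put $a(\xi,v)=\wh f(\xi)\chi_\xi(x)e^{iv\cdot y}$. Since $f_\tau$ is real,
\begin{equation}\label{eq:double}
\E f_\tau(x,y+Z)^2=\sum_{(\xi,v),(\xi',v')\in\Gamma}\overline{a(\xi,v)}\,a(\xi',v')\,e^{-\tau|v|^2/2}e^{-\tau|v'|^2/2}e^{-|v-v'|^2/2}.
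\end{equation}
For each $(\xi,v)\in\Gamma$, a change of variables in the definition of $V$ gives
\[
\overline{\wh f(\xi)}V(\xi)=\sum_{(\xi',v')\in\Gamma}\overline{a(\xi,v)}\,a(\xi',v')\,e^{-|v-v'|^2/2}.
\]
So if we replace $e^{-\tau|v'|^2/2}$ by $e^{-\tau|v|^2/2}$ in \eqref{eq:double}, we obtain
\[
\sum_\xi m(\xi)\overline{\wh f(\xi)}V(\xi),\qquad\text{where }m(\xi)=\sum_{v\in\Gamma_\xi}e^{-\tau|v|^2}.
\]
The two factors differ by at most $\sqrt\tau|v-v'|$. Applying \eqref{eq:tail} to $\Gamma_{\xi'}-v$ and then to $\Gamma_\xi$, we see that the replacement changes the sum by at most $4r^2\sqrt\tau$. We also have $\langle f^2\rangle=\sum_\xi\overline{\wh f(\xi)}V(\xi)$. Together with \eqref{eq:low} and $\Var(x,y)\ge\eta$, this gives
\[
\sum_\xi|1-m(\xi)|\,w(\xi)|V(\xi)|\ge\frac{3\eta}4-\frac{8r^2}{B^2}.
\]

By \eqref{eq:tail}, $|1-m(\xi)|\le1$ for all $\xi$, and $|1-m(\xi)|\le4\tau B^2+\theta\le5B^{-2}$ if $\xi$ is not high. Thus the frequencies that are not high contribute at most $10rB^{-2}$. Those with $|V(\xi)|<\eta/(4r)$ contribute at most $\eta/4$. Let $\Omega$ be the set of high frequencies with $|V(\xi)|\ge\eta/(4r)$. By the choice of $B$,
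\begin{equation}\label{eq:high}
\sum_{\xi\in\Omega}w(\xi)|V(\xi)|\ge\eta/4 .
\end{equation}

\emph{Step 3: few generators suffice.} Go through $\Omega$ in order of nonincreasing $|V|$. Select a frequency $\xi$ if $\|\xi-\zeta\|>B$ for every $\{-1,0,1\}$-combination $\zeta$ of the frequencies already selected. Let $\Lambda^*$ be the selected set. It contains the first element of $\Omega$. Every nontrivial $\{-1,0,1\}$-combination $\zeta$ of its elements has $\|\zeta\|>B$, as one sees by considering the last element used.

Lemma \ref{lem:riesz} thus applies to every subset of $\Lambda^*$ of size at most $B$, and shows that such a subset has at most $72\eta^{-1}r\log r<B$ elements. Hence $|\Lambda^*|<B$, and
\begin{equation}\label{eq:selected}
\sum_{\lambda\in\Lambda^*}|V(\lambda)|\le18\log r .
\end{equation}
Suppose that every nonempty initial segment $I$ of $\Omega$ satisfied $w(I)<\frac{\eta}{72\log r}|\Lambda^*\cap I|$. Summation by parts and \eqref{eq:selected} would then contradict \eqref{eq:high}. So some nonempty initial segment $I$, with $\Lambda=\Lambda^*\cap I$, satisfies the inequality in (ii).

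Each $\xi\in I$ is within $B$ of a $\{-1,0,1\}$-combination of $\Lambda$. After $\Lambda$ is adjoined, we therefore have $\|\xi\|\le B+\sqrt{|\Lambda|}\le2B$.
\end{proof}

\subsubsection{The iteration}
Start with $d=0$ and $\Gamma=\{0\}$, so that $D=1$. In each round, first collapse vectors until no collapse is possible. If now $\Var(x,y)<\eta$ for all $(x,y)$, stop. Otherwise apply Lemma \ref{lem:step}, and either contract the vector $u$ from (i) or adjoin the set $\Lambda$ from (ii).

A frequency that ceases to be high never becomes high again. The sets $I$ from different rounds are therefore disjoint, and the total number of adjoined frequencies is at most
\begin{equation}\label{eq:adjoined}
72\,\eta^{-1}r\log r<B .
\end{equation}
By induction $d\le B$ throughout, so the lemma is always applied to an admissible window. Each collapse lowers the dimension, so \eqref{eq:adjoined} also bounds the number of collapses.

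To count contractions, consider
\[
\Phi=\sum_\xi w(\xi)\log\big(1+\min\{\|\xi\|,R\}^2\big).
\]
This quantity lies between $0$ and $r\log(1+R^2)$, and it never increases. Contracting $u$ lowers $|v_\xi|^2$ by $\frac34(u\cdot v_\xi)^2$. By (i) and the inequality $\log(1-s)\le-s$, it lowers $\Phi$ by at least $\frac34\delta$. There are thus at most $C\varepsilon^{-1}rL^2$ contractions.

It follows that the process stops. Each contraction doubles $D$, and each collapse multiplies it by at most $R$. By \eqref{eq:TD}, the final window satisfies
\begin{equation}\label{eq:index}
\log|T|\le C\varepsilon^{-1}rL^2 .
\end{equation}

\subsubsection{From small local variance to periodicity}
We work in the final window. Let $H=T^\perp$, which has index $|T|$, and fix $x\in G$. For $y\in\R^d$, write $b=f_1(x,y)$. Then
\[
\langle(f-b)^2\rangle=\Var(x,y)+b^2(\langle1\rangle-1)\le\eta+4\theta\le2\eta .
\]
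Since $f$ takes values in $\cA$ and $\langle1\rangle\ge\frac12$, there is a letter $a$ with $|b-a|\le2\sqrt\eta<\Delta/2$. The number $b$ depends continuously on $y$, and $\R^d$ is connected. Hence $a$ does not depend on $y$. For $g=(f-a)^2$ and every $y$, we obtain
\[
g_1(x,y)\le2\langle(f-b)^2\rangle+2(a-b)^2\langle1\rangle\le20\eta .
\]

The function $g_1(x,\cdot)$ is periodic, with frequencies in $\cL$. Averaging over a fundamental domain leaves only the terms with $v=0$, and so
\[
\frac1{|H|}\sum_{h\in H}(f(x+h)-a)^2=\sum_{\xi\in T}\wh g(\xi)\chi_\xi(x)\le20\eta=\Delta^2\varepsilon .
\]
Thus $f=a$ on at least a $1-\varepsilon$ fraction of $x+H$. Together with \eqref{eq:index}, this proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:LG}}

Apply Theorem \ref{thm:periodic} to $1_A$ with $\cA=\{0,1\}$, $\varepsilon=\alpha/2$ and $r=\max\{2,\|\wh{1_A}\|_1\}$. The density assumption excludes $H=\Z_p$, so $H=\{0\}$. Hence $\log p\le C\alpha^{-1}r\log^2(2r/\alpha)$. Either $r\ge\log p$, or $\log(2r/\alpha)\le C_\alpha\log\log p$. In both cases $r\ge c_\alpha\log p/(\log\log p)^2$, and this exceeds $2$ for large $p$. \qed

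\subsection{Proof of Theorem \ref{thm:short}}

If a set of frequencies has long relations, its Riesz product may have very large mass, and the proof of Lemma \ref{lem:riesz} breaks down. We truncate the product instead. The truncation need not be nonnegative, but we show that it is almost nonnegative when tested against squares of functions with small Wiener norm. The idea of building such a functional from short derivations comes from the work of Grigoriev \cite{G} and Schoenebeck \cite{Sc} on sums of squares.

\subsubsection{Setting up}
By Lagrange interpolation on $\cA$, the functions $h_\pm=\sqrt{1\pm f}$ are polynomials in $f$ whose degrees and coefficients depend only on $\cA$. Hence $\|\wh{h_\pm}\|_1\le r^{C_1}$, where $C_1\ge1$ depends only on $\cA$. Put
\[
s=\lceil3r^{2C_1}\rceil,\qquad \ell=\lceil4\log_2s\rceil .
\]

Let $\mathbb K=\F_2$ if $G=\F_2^n$, and let $\mathbb K=\Z$ otherwise. For $\Lambda\subset\wh G$ and $u\in\mathbb K^\Lambda$, write $\pi(u)=\sum_\lambda u_\lambda\lambda$. Let $|u|$ be the number of nonzero entries of $u$, and let $\|u\|_\infty$ be their largest absolute value, which is at most $1$ when $\mathbb K=\F_2$. Call $\Lambda$ \emph{independent} if $\pi(u)\ne0$ for every nonzero $u$ with $|u|\le4\ell$ and $\|u\|_\infty\le4s$.

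We shall prove that every independent set satisfies
\begin{equation}\label{eq:sidon}
\sum_{\lambda\in\Lambda}|\wh f(\lambda)|\le4\ell .
\end{equation}
The theorem then follows by taking a maximal independent subset $\Lambda$ of $S$. Indeed, \eqref{eq:sidon} gives $|\Lambda|\le4\ell/\eta$. For $\xi\in S\setminus\Lambda$, the set $\Lambda\cup\{\xi\}$ has a forbidden relation, and this relation must involve $\xi$. This gives \eqref{eq:relation}, with $n_0=1$ when $\mathbb K=\F_2$.

Fix an independent set $\Lambda$. Then $\pi$ is injective on
\[
U=\{u:|u|\le2\ell,\ \|u\|_\infty\le2s\}.
\]
Call $u$ \emph{basic} if $|u|\le\ell$ and $\|u\|_\infty\le1$. Choose unimodular $\omega_\lambda$ with $\omega_\lambda\wh f(\lambda)=|\wh f(\lambda)|$, and take them real when $\mathbb K=\F_2$. Let $z=(z_\lambda)$ be uniformly distributed on the dual group of $\mathbb K^\Lambda$, and define
\[
\kappa(u)=\E\Big[z^u\prod_{\lambda\in\Lambda}\big(1+\re(\omega_\lambda\overline{z_\lambda})\big)\Big].
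\]
The function $\kappa$ is positive definite on $\mathbb K^\Lambda$. It satisfies $|\kappa|\le\kappa(0)=1$, and it vanishes when $\|u\|_\infty>1$.

For $|\rho|\le\frac12$, define $k_\rho:\wh G\to\mathbb C$ by $k_\rho(\pi(u))=\rho^{|u|}\kappa(u)$ for basic $u$, and by $k_\rho=0$ elsewhere.

\subsubsection{Positivity on small sets of frequencies}

\begin{lemma}\label{lem:psd}
For all $\xi_1,\dots,\xi_s\in\wh G$, not necessarily distinct, and all unimodular $b_1,\dots,b_s$,
\[
\sum_{i,j}b_i\overline{b_j}\,k_\rho(\xi_i-\xi_j)\ge-1 .
\]
\end{lemma}

\begin{proof}
The argument works for any choice of the phases $\omega_\lambda$. Changing all of their signs changes $\rho$ to $-\rho$, so we may assume that $\rho\ge0$. Let $J\subset\Lambda$ contain each element independently with probability $\rho$. Put $k^J(\pi(u))=\kappa(u)$ for basic $u$ supported in $J$, and put $k^J=0$ elsewhere. Then $k_\rho=\E k^J$.

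Call $J$ \emph{bad} if some difference $\xi_i-\xi_j$ equals $\pi(u)$, where $u\in U$ is supported in $J$ and $|u|>\ell$. Each difference has at most one preimage in $U$. So $J$ is bad with probability at most $s^22^{-\ell}$.

We claim that if $J$ is not bad, the matrix $(k^J(\xi_i-\xi_j))_{i,j}$ is positive semidefinite. Join $i$ and $j$ by an edge if $\xi_i-\xi_j=\pi(u)$ for a basic $u$ supported in $J$, and label the directed edge by $u$. The matrix has no nonzero entries between different components of this graph.

In one component, choose a spanning tree with root $i_0$. Adding the labels along the tree gives vectors $u_i$, supported in $J$, such that
\[
\pi(u_i)=\xi_i-\xi_{i_0},\qquad\|u_i\|_\infty\le s .
\]
We have $|u_i|\le\ell$, by induction on the distance from the root. Indeed, adding one label gives $|u_i|\le2\ell$, so $u_i\in U$, and then $|u_i|\le\ell$ because $J$ is not bad.

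For $i,j$ in this component, $u_i-u_j$ lies in $U$, and for the same reason $|u_i-u_j|\le\ell$. It is the only preimage of $\xi_i-\xi_j$ in $U$. Therefore
\[
k^J(\xi_i-\xi_j)=\kappa(u_i-u_j),
\]
where both sides vanish if $\|u_i-u_j\|_\infty>1$. Since $\kappa$ is positive definite, the claim follows.

For bad $J$, the quadratic form is at least $-s^2$. Its expectation is therefore at least $-s^42^{-\ell}\ge-1$.
\end{proof}

\subsubsection{Positivity on squares}
Define $\mathcal E_\rho(g)=\sum_\zeta\wh g(\zeta)k_\rho(\zeta)$, so that $\mathcal E_\rho(1)=1$. We claim that
\begin{equation}\label{eq:squares}
\mathcal E_\rho(|h|^2)\ge-1\qquad\text{whenever }\|\wh h\|_1\le r^{C_1}.
\end{equation}

We sample frequencies at random, as in Maurey's method and in the approximation theorems of \cite{FR}. Let $M=\|\wh h\|_1$, which we may assume to be nonzero. Choose $\xi_1,\dots,\xi_s$ independently with probabilities $|\wh h(\xi)|/M$, and put $b_i=\wh h(\xi_i)/|\wh h(\xi_i)|$. In Lemma \ref{lem:psd}, each diagonal term equals $1$. Each of the other terms has expectation
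\[
M^{-2}\sum_{\xi,\xi'}\wh h(\xi)\overline{\wh h(\xi')}\,k_\rho(\xi-\xi')=M^{-2}\mathcal E_\rho(|h|^2).
\]
It follows that
\[
\mathcal E_\rho(|h|^2)\ge-\frac{(s+1)M^2}{s(s-1)}\ge-\frac{3M^2}s\ge-1,
\]
which proves \eqref{eq:squares}.

Applying \eqref{eq:squares} to $h_\pm$ gives $1\pm\mathcal E_\rho(f)\ge-1$. So $\psi(\rho)=\mathcal E_\rho(f)$ is a real polynomial of degree at most $\ell$ with $|\psi|\le2$ on $[-\frac12,\frac12]$. Since $f$ is real, its linear coefficient is
\[
\sum_\lambda\re\big(\omega_\lambda\wh f(\lambda)\big)=\sum_\lambda|\wh f(\lambda)| .
\]
Now \eqref{eq:sidon} follows from \eqref{eq:bernstein}. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:rate}}\label{sub:encode}

Let $f\in\cB(\Z_N,r)$ and put $\varepsilon_1=\Delta^2\varepsilon/24$. Apply Theorem \ref{thm:periodic} with $\varepsilon_1$ in place of $\varepsilon$. We obtain a subgroup $H$ of index $q$, where $\log q\le C\varepsilon^{-1}rL^2$. Its annihilator $T$ consists of the characters $e^{2\pi ijx/q}$, and we identify $T$ with $\Z_q$. Since $f$ is within distance $\varepsilon_1$ of an $H$-invariant $\cA$-valued signal, Plancherel's identity gives
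\begin{equation}\label{eq:offT}
\sum_{\xi\notin T}|\wh f(\xi)|^2\le4\varepsilon_1 .
\end{equation}

Let $S=\{\xi\in T:|\wh f(\xi)|\ge\varepsilon_1/r\}$. Because $\|\wh f\|_1\le r$,
\[
|S|\le r^2/\varepsilon_1,\qquad\sum_{\xi\in T\setminus S}|\wh f(\xi)|^2\le\varepsilon_1 .
\]
For $\xi\in S$, choose $c_\xi$ within $\varepsilon_1/r$ of $\wh f(\xi)$, with real and imaginary parts having $O(L)$ binary digits. Then $P=\sum_{\xi\in S}c_\xi\chi_\xi$ satisfies $\|f-P\|_{L^2(\mu)}^2\le6\varepsilon_1$.

Let $g(x)$ be the letter nearest to $\re P(x)$, with ties resolved downward. Wherever $g\ne f$, we have $|f-P|\ge\Delta/2$. Hence $\dist(f,g)\le24\varepsilon_1/\Delta^2=\varepsilon$.

It remains to encode $P$. Apply Theorem \ref{thm:short} to $S$, obtaining $\Lambda\subset T$ with $|\Lambda|\le C\varepsilon^{-1}rL$. We record the following data.
\begin{itemize}
\item The integer $q$, and the elements of $\Lambda$ as residues modulo $q$. This takes $O(\varepsilon^{-2}r^2L^3)$ bits.
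\item For each $\xi\in S$, a relation \eqref{eq:relation}. It has $O(L)$ terms, each given by a coefficient and a position in the list $\Lambda$. This takes $O(L^2)$ bits.
\item For each $\xi\in S$, the position of $\xi$ among the at most $n_0$ solutions of that relation in $\Z_q$, and the number $c_\xi$. This takes $O(L)$ bits.
\end{itemize}
The total is $O(\varepsilon^{-2}r^2L^3)$ bits, which proves Theorem \ref{thm:main}.

The encoding does not mention $N$. The numbers $P(x)$ are algebraic, so for the binary alphabet a fixed program computes $g(x)$ from $x$ and the encoding. In this case $\|f-g\|_2^2=4\dist(f,g)\|f\|_2^2$. Taking $\varepsilon=\delta^2/4$ proves Corollary \ref{cor:rate}. \qed

\subsection{Proof of Theorem \ref{thm:impute}}

By Theorem \ref{thm:main}, there is a family $\mathcal G$ that covers $\cB(\Z_N,r)$ at radius $\varepsilon/8$ and has $\log|\mathcal G|\le C\varepsilon^{-2}r^2L^3$. As in Benedek and Itai \cite{BI}, we return a member of $\mathcal G$ with the fewest disagreements on the sample.

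Some $g_0\in\mathcal G$ satisfies $\dist(f,g_0)\le\varepsilon/4$. By Chernoff's inequality, $g_0$ has at least $\varepsilon m/2$ disagreements with probability at most $e^{-\varepsilon m/12}$. Any given $g$ with $\dist(f,g)>\varepsilon$ has at most $\varepsilon m/2$ disagreements with probability at most $e^{-\varepsilon m/8}$. The rule therefore fails with probability at most $(1+|\mathcal G|)e^{-\varepsilon m/12}\le\gamma$. \qed

\subsection{Proof of Corollary \ref{cor:cube}}

For the upper bound, use the encoding of Subsection \ref{sub:encode} with $T=\wh G$. Each of the $O(\varepsilon^{-1}rL)$ generators takes $n$ bits. Since $n_0=1$, each of the $O(\varepsilon^{-1}r^2)$ elements of $S$ takes $O(L^2)$ further bits.

For the lower bound, we may take $\varepsilon=\frac18$. All functions of the first $\lfloor2\log_2r\rfloor$ coordinates lie in the class. The count in the first example of Subsection \ref{sub:examples} then gives $\log\cN\ge cr^2$. This is enough when $n<8$.

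For $n\ge8$, let $j=\lfloor\log_2r\rfloor\le n/2$. For each map $\phi:\F_2^j\to\F_2^{n-j}$, put
\[
f_\phi(a,y)=(-1)^{\phi(a)\cdot y},\qquad a\in\F_2^j,\ y\in\F_2^{n-j}.
\]
This is a sum of $2^j$ functions of Wiener norm $1$, so $\FR(f_\phi)\le r$. If $\dist(f_\phi,f_{\phi'})\le\frac14$, then $\phi$ and $\phi'$ agree on at least half of $\F_2^j$. A ball of radius $\frac18$ thus contains at most $2^{2^j}2^{(n-j)2^{j-1}}$ of these $2^{(n-j)2^j}$ signals. Hence $\log\cN\ge crn$. \qed

\subsection{Proof of Theorem \ref{thm:sq}}

Apply \eqref{eq:offT} with $\varepsilon=\frac12$, so that $\varepsilon_1=\frac1{12}$. Every $f\in\cB(\Z_N,r)$ then has at least half of its Fourier energy on the set $X$ of frequencies of order at most $Q=\exp(Cr\log^2r)$. Since $\Z_N$ is cyclic, $|X|\le Q^2$.

If $f_1,\dots,f_d$ are as in the definition, their Gram matrix has operator norm at most $2$. Therefore $\sum_i|\wh{f_i}(\xi)|^2\le2$ for every $\xi$. Summing over $X$ gives $d/2\le2Q^2$, which is the upper bound.

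For the lower bound, let $f$ be the square wave of Subsection \ref{ex:square}. For a small $c_1>0$ and large $r$, choose the prime $q$ between $e^{c_1r}$ and $2e^{c_1r}$, so that $\|\wh f\|_1\le r$. For nonzero $a\in\Z_q$, put $f_a(x)=f(ax)$. These signals lie in $\cB(\Z_N,r)$ whenever $q$ divides $N$. Since $\wh f(0)=1/q$,
\[
\sum_{a\ne0}|\E_\mu ff_a|\le1+\sum_{\xi\ne0}|\wh f(\xi)|\sum_{a\ne0}|\wh f(\xi/a)|\le1+r^2 .
\]
The correlation of $f_a$ and $f_b$ depends only on $b/a$. So each $f_a$ has correlation greater than $1/d$ in absolute value with at most $d(1+r^2)$ of the $f_b$. A greedy choice produces $d\ge2$ suitable signals as long as $d^2(1+r^2)\le q-1$. This allows $d\ge e^{cr}$. \qed

\end{document}
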